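# The Critical Radius of the Ai–Zhang Neighborhood for $P_*(\kappa)$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheirfam and Chitsaz proved that their second-order corrector algorithm for $P_*(\kappa)$-linear complementarity problems takes $O((1+\kappa)^3\sqrt nL)$ iterations in the Ai–Zhang neighborhood of any radius $\alpha<1$. We determine how far the radius can be enlarged, in the worst case over starting points in the neighborhood. For their algorithm, no bound in terms of $n$, $\kappa$ and $L$ holds when $\alpha\ge1$. The factor $1-\alpha$ in its guaranteed decrease per iteration can be replaced by $(1-\alpha)^{1/3}$, and this exponent is optimal. With two simple safeguards and exact step-size search, the radius can exceed 1, although the neighborhood then allows a complementarity product to be arbitrarily small relative to the average. Let $\alpha_\kappa=\sqrt{1+(1+4\kappa)^{-2}}$. For fixed $\kappa$ and algorithm parameters, the safeguarded algorithm takes $O(\sqrt nL)$ iterations if $1/2\le\alpha<\alpha_\kappa$. It needs $\Theta(n)$ iterations in the worst case to halve the gap if $\alpha_\kappa<\alpha<\sqrt2$, and it has no iteration bound if $\alpha\ge\sqrt2$. For the guaranteed decrease per iteration, the same thresholds hold even with three independent step lengths.

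*Mathematics Subject Classification.* 90C51, 90C33.

*Keywords.* Interior-point methods, linear complementarity problem, $P_*(\kappa)$-matrix, wide neighborhood, lower bounds.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for vectors $x,s$ with
$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0 .$$
Following Kojima et al. [7], $M$ is a $P_*(\kappa)$-matrix, where $\kappa\ge0$, if
$$(1+4\kappa)\sum_j\max\{x_j(Mx)_j,0\}+\sum_j\min\{x_j(Mx)_j,0\}\ge0\qquad\forall x\in R^n. \tag{1}$$
The least such $\kappa$ is the handicap of $M$. Problems with $\kappa=0$ are called monotone.

Interior-point methods usually perform better when their iterates may move far from the central path. Ai and Zhang [1] found a wide neighborhood in which monotone LCPs can still be solved in $O(\sqrt nL)$ iterations. Their analysis takes its radius $\alpha$ to be at most $1/2$. Liu et al. [8] added a second-order corrector for linear programming under the same restriction. Potra [10] obtained the bound $O((1+\kappa)\sqrt nL)$ for sufficient problems, with radius below 1. Kheirfam and Chitsaz [6] extended the corrector algorithm to $P_*(\kappa)$-LCP and to every $\alpha<1$. The decrease that they guarantee in one iteration is proportional to $1-\alpha$.

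Recent work has concentrated on the handicap. E.-Nagy and Végh [5] reduce it by rescaling. Ma, Végh and Vladu [9] decrease the gap by a constant factor in $O(\min\{(1+\kappa)\sqrt n,\,n^{9/8}\sqrt{1+\kappa}\})$ Newton steps near the central path. Lower bounds for interior-point methods were given by Todd and Ye [12], Deza et al. [4] and Allamigeon et al. [2], and Cartis [3] showed that an oversized corrector can make a Mehrotra-type algorithm fail. These results do not address the largest possible radius.

The analyses in [1, 6, 8, 10] use a positive lower bound on every ratio $x_js_j/\mu$, where $\mu=x^Ts/n$. This bound disappears at $\alpha=1$. We show that the range $\alpha<1$ is indeed optimal for the algorithm of [6], and that the cause is the corrector. We then switch the corrector off when some product is very small, and add the usual fraction-to-the-boundary rule. For the resulting Algorithm 1 the critical radius is
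$$\alpha_\kappa=\sqrt{1+\frac1{(1+4\kappa)^2}} .$$
For fixed $\kappa$ and algorithm parameters, and $n\ge3$, the results are as follows. The middle column allows an independent step length in $[0,1]$ for each of the three directions of [6], so it does not depend on the safeguards.

| Radius | Guaranteed relative decrease of $\mu$ in one step | Iterations of Algorithm 1 |
|---|---|---|
| $1/2\le\alpha<\alpha_\kappa$ | $\Theta(1/\sqrt n)$ | $O(\sqrt nL)$ |
| $\alpha_\kappa\le\alpha<\sqrt2$ | $\Theta(1/n)$ | $O(nL)$, and $\Omega(n)$ to halve $\mu$ if $\alpha>\alpha_\kappa$ |
| $\alpha\ge\sqrt2$ | $0$ | no bound in terms of $n,\kappa,L$ |

Thus the critical radius is $\sqrt2$ for monotone problems, and $\alpha=1$ is the largest radius that gives a $\sqrt n$ bound for every handicap. We know of no earlier $O(\sqrt nL)$ bound for a neighborhood in which $\min_jx_js_j/\mu$ can be arbitrarily small.

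As in [6], $L=\log(\mu_0/\epsilon)$ for a target accuracy $\epsilon$, and the starting point is any point of the neighborhood. Our lower bounds use starting points off the central path. We do not optimize the dependence on $\kappa$. For fixed $\alpha<1$, the dependence in [10] is better than ours.

Section 2 recalls the neighborhood and the directions. Section 3 presents the algorithm and the upper bounds. Section 4 contains the worst-case examples, and Section 5 concludes.

Products and quotients of vectors are componentwise, $e$ is the all-one vector, $e_i$ is a unit vector, and $\|\cdot\|$ is the Euclidean norm. We write $v^+=\max\{v,0\}$ and $v^-=\min\{v,0\}$. A prime marks a quantity after a step. Throughout, $0<\tau\le1/2$, $\alpha\ge1/2$, $L\ge1$, and
$$K=\sqrt{1+4\kappa},\qquad \beta=\sqrt{(\alpha^2-1)^+},\qquad \varphi(n,\delta)=\min\{\delta^{1/4}n^{-1/2},\ \delta^{1/3}n^{-1/3}\}.$$
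In this notation, $\alpha<\alpha_\kappa$ means $K^2\beta<1$.

## 2. The Wide Neighborhood and the Search Directions

Let $\mathcal F^0=\{(x,s)>0:s=Mx+q\}$ and $w=xs$. The central path consists of the points of $\mathcal F^0$ with $w=\mu e$. The Ai–Zhang neighborhood is
$$\mathcal N(\alpha)=\{(x,s)\in\mathcal F^0:\|d\|\le\alpha\},\qquad d=\Big(e-\frac{w}{\tau\mu}\Big)^+ .$$
If $\alpha<1$, then $w\ge(1-\alpha)\tau\mu e$ on $\mathcal N(\alpha)$.

For a $P_*(\kappa)$-matrix and $(x,s)>0$, the system
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=a \tag{2}$$
has a unique solution [7]. Put $X=\Delta x/x$, $S=\Delta s/s$ and $E=\Delta x\Delta s$. Then
$$X+S=\frac aw,\qquad XS=\frac Ew,\qquad E\le\frac{a^2}{4w},\qquad \|E^-\|_1\le K^2\|E^+\|_1, \tag{3}$$
where the last inequality is (1).

The directions $(\Delta x_-,\Delta s_-)$, $(\Delta x_+,\Delta s_+)$ and $(\Delta x^c,\Delta s^c)$ of [6] solve (2) with right-hand sides $(\tau\mu e-w)^-$, $(\tau\mu e-w)^+$ and $-\Delta x_-\Delta s_-$, respectively. For $\theta\in[0,1]^3$ let
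$$(x',s')=(x,s)+\theta_1(\Delta x_-,\Delta s_-)+\theta_2(\Delta x_+,\Delta s_+)+\theta_3(\Delta x^c,\Delta s^c). \tag{4}$$
The step is *admissible* if $(x',s')\in\mathcal N(\alpha)$. Unless stated otherwise, $a,X,S,E$ refer to the whole step, so that $w'=w+a+E$. The algorithm of [6] takes admissible steps with $\theta_3=\theta_1^2$ that reduce $\mu$.

Define
$$\rho(n,\kappa,\alpha)=\inf\ \sup\ (1-\mu'/\mu).$$
The supremum is over admissible steps. The infimum is over all $P_*(\kappa)$-LCPs of size $n$ and all points of $\mathcal N(\alpha)$. Let $\rho_c(n,\kappa,\alpha)$ be the same quantity under the restriction $\theta_3=\theta_1^2$. For $\alpha<1$, Theorem 3.9 of [6] gives
$$\rho_c(n,\kappa,\alpha)\ge\frac{c\,(1-\alpha)}{(1+\kappa)^3\sqrt n},\qquad c=c(\tau)>0. \tag{5}$$

## 3. A Safeguarded Large Update Algorithm

The algorithm in Figure 1 does not use $\kappa$. Its step-size problem has a compact feasible set containing $\theta=0$, so a minimizer exists.

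> **Algorithm 1**
>
> **Input:** $\epsilon>0$; parameters $\tau$, $\alpha$ and $0<\gamma\le1/2$; a point $(x,s)\in\mathcal N(\alpha)$.
>
> **while** $\mu>\epsilon$ **do**
>
> 1. Compute the directions in (4).
> 2. If $w\ge\gamma\tau\mu e$, impose $\theta_3=\theta_1^2$. Otherwise impose $\theta_3=0$.
> 3. Minimize $\mu'$ over the admissible steps that satisfy $(x',s')\ge\gamma(x,s)$.
> 4. Set $(x,s):=(x',s')$.
>
> **end**

Figure 1: The safeguarded algorithm.

The analysis treats the smallest product separately. If its second-order term is negative, then (1) forces that term to be small, however small the product is. If the term is positive, it helps to restore centrality.

In this section $\alpha\le\bar\alpha<\sqrt2$, and $C$ denotes constants that depend only on $\tau$ and $\bar\alpha$. We scale $x,s,q$ so that $\tau\mu=1$, and put
$$h=(w-e)^+,\qquad t=\theta_1\sqrt n,\qquad \nu=\mu'/\mu .$$
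If some product is below 1, let $i$ be an index of the smallest product, and put $P=E_i^+$ and $d_*=\max_{j\ne i}d_j$. If $w\ge e$, no index is singled out, conditions on $i$ are void, and $P=d_*=0$. In both cases $2d_j^2\le\alpha^2$ for $j\ne i$, so
$$w_j\ge1-\bar\alpha/\sqrt2\qquad(j\ne i). \tag{6}$$

**Lemma 3.1.** *Let $\theta_2\le t\le K^{-2}$ and $\theta_3\in\{0,\theta_1^2\}$. Then*
$$w'=w-\theta_1h+\theta_2d+Pe_i-u+v, \tag{7}$$
*where $u\ge0$, $u_i=0$, $\|u\|_1\le K^2P$ and $\|v\|_1\le CK^2t^2$. Moreover,*
$$\|E^-\|_1\le K^2(P+Ct^2),\qquad \theta_2d_i\le a_i\le\theta_2+CK^2t^2. \tag{8}$$

*Proof.* We have $a=-\theta_1h+\theta_2d-f$ with $f=\theta_3\Delta x_-\Delta s_-$. Since $\sum_jh_j^2/w_j\le n/\tau$, (3) gives $\|f\|_1\le CK^2t^2\le Ct$. Since $h_i=0$, it also gives $f_i\le0$. This proves the bounds on $a_i$.

By (3) and (6),
$$Q:=\sum_{j\ne i}E_j^+\le\sum_{j\ne i}\frac{a_j^2}{4w_j}\le Ct^2,\qquad \|E^-\|_1\le K^2(P+Q).$$
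Take $u=-\frac P{P+Q}E^-$ if $P>0$, and $u=0$ otherwise. Then $v=E-Pe_i+u-f$ satisfies $\|v\|_1\le Q+K^2Q+\|f\|_1$. □

**Lemma 3.2.** *There is $c_0=c_0(\tau,\bar\alpha)>0$ with the following property. Let $\theta_3\in\{0,\theta_1^2\}$ and*
$$0<t\le c_0K^{-3},\qquad 0<\eta\le\min\{t\sqrt n/8,\ c_0K^{-4}\}.$$
*Suppose that $E_i\le\eta$ when $\theta_2=0$. Increase $\theta_2$ from 0 until $E_i=\eta$ or $\theta_2=t/(8K)$, whichever happens first. Then $(x',s')\ge(x,s)/2$, $\ 1/2\le\nu\le1-\theta_1/4$, and*
$$\|d'\|^2\le(1-2\theta_2)\alpha^2-\frac{\theta_1}2w^Td-\frac{2P}\nu\,(d_i-K^2d_*)+C(K^2t^2+K^4P^2). \tag{9}$$

*Proof.* By construction, $P\le\eta$. We first show that $X\ge-e/2$. The proof for $S$ is symmetric.

Let $j\ne i$. For small $c_0$, (3), (6) and (8) give
$$X_j+S_j\ge-\theta_1-CK^2t^2\ge-1/4,\qquad X_jS_j\ge-1/8.$$
These inequalities exclude $X_j<-1/2$.

For the index $i$ we have $X_i+S_i\ge0$. If $X_i<-1/2$, then $E_i<0$, and hence $P=0$ and $\theta_2=t/(8K)$. Since $d_i+w_i=1$,
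$$w_iS_i=a_i-w_iX_i\ge\theta_2d_i+w_i/2\ge\theta_2 .$$
Thus $|E_i|\ge t/(16K)$. For small $c_0$ this contradicts the bound $|E_i|\le CK^2t^2$ in (8).

Next, summing (7) gives
$$(1-\nu)n/\tau=\theta_1e^Th-\theta_2e^Td-P+\|u\|_1-e^Tv .$$
Here $n/(2\tau)\le e^Th\le n/\tau$ and $e^Td\le\sqrt{2n}$. For small $c_0$,
$$\theta_2e^Td+P+\|v\|_1\le t\sqrt n/2\le\theta_1n/(4\tau).$$
Hence $\theta_1/4\le1-\nu\le\theta_1+K^2P+CK^2t^2\le1/2$.

Finally, let $\tilde w_j=w_j$ if $w_j<1$, and $\tilde w_j=0$ otherwise. From (7) and $1/\nu\ge1+\theta_1/4$ we obtain $d'\le(d-\zeta)^+$, where
$$\zeta=\theta_2d+\tfrac14\theta_1\tilde w+(Pe_i-u+v)/\nu .$$
We have $\|\zeta\|\le C(t+K^2P)$, $d^Tu\le K^2d_*P$ and $|d^Tv|\le CK^2t^2$. Expanding $\|d-\zeta\|^2$ gives (9). □

The hypothesis on $E_i$ is easy to check. By (3) and (8), at $\theta_2=0$ we have
$$E_i\le0\ \text{ if }\theta_3=0,\qquad E_i\le CK^4t^4/w_i\ \text{ if }\theta_3=\theta_1^2. \tag{10}$$
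The first case uses $a_i=0$.

**Lemma 3.3.** *Let $0<\sigma,\delta\le1$, and suppose that*
$$K^2d_*\le1-\sigma+2K^2\sqrt{w_i}. \tag{11}$$
*Then there is an admissible step with $\theta_3=0$, $(x',s')\ge(x,s)/2$ and $1-\nu\ge cK^{-3}\varphi(n,\delta)$, where $c=c(\tau,\bar\alpha,\sigma)>0$. If $w\ge\delta e$, there is also such a step with $\theta_3=\theta_1^2$.*

*Proof.* Consider a step given by Lemma 3.2. By (11), $d_i-K^2d_*\ge\sigma-3K^2\sqrt{w_i}$. By (3) and (8), $\sqrt{w_iP}\le a_i/2\le Ct/K$. Therefore
$$-\frac{2P}\nu(d_i-K^2d_*)\le-2\sigma P+CKt\sqrt P\le-\tfrac32\sigma P+CK^2t^2/\sigma .$$
Since $\alpha\ge1/2$, (9) becomes
$$\|d'\|^2\le\alpha^2-\tfrac12\theta_2-\tfrac32\sigma P+C_1(K^2t^2+K^4P^2),\qquad C_1=C_1(\tau,\bar\alpha,\sigma).$$

Put $c_1=\min\{c_0,\sigma/(2C_1)\}$. For a small constant $c_2\le c_1$, choose
$$t=c_2K^{-3}\sqrt n\,\varphi(n,\delta),\qquad \eta=\min\{t\sqrt n/8,\ c_1K^{-4}\}.$$
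Then $K^4t^4/\delta\le\min\{c_2^3t\sqrt n,\ c_2^4K^{-8}\}$, so (10) shows that Lemma 3.2 applies. Since $\eta\ge t/(8K)$, we have $\max\{\theta_2,P\}\ge t/(8K)$. Also $C_1K^4P^2\le\sigma P/2$. Consequently
$$\|d'\|^2\le\alpha^2-\frac{\sigma t}{16K}+C_1K^2t^2\le\alpha^2$$
if $c_2\le\sigma/(16C_1)$. The bound on $1-\nu$ follows from $1-\nu\ge\theta_1/4$. □

**Theorem 3.4.** *The following statements hold for $P_*(\kappa)$-LCPs.*

*(i) If $\alpha<1$, then $\rho_c(n,\kappa,\alpha)\ge cK^{-3}\varphi(n,1-\alpha)$, where $c=c(\tau)>0$.*

*(ii) If $K^2\beta\le1-\sigma$ with $\sigma>0$, every iteration of Algorithm 1 satisfies $\mu'\le(1-cK^{-3}n^{-1/2})\mu$, where $c=c(\tau,\gamma,\sigma)>0$.*

*(iii) If $\alpha<\sqrt2$, every iteration of Algorithm 1 satisfies $\mu'\le(1-cK^{-4}n^{-1})\mu$, where $c=c(\tau,\gamma,\alpha)>0$.*

*Proof.* We have $d_*^2\le\alpha^2-(1-w_i)^2\le\beta^2+2w_i$. Hence $K^2\beta\le1-\sigma$ implies (11), and we may take $\bar\alpha^2=1+(1-\sigma)^2$. Lemma 3.3 with $\sigma=1$ and $\delta=1-\alpha$ gives (i). With $\delta=\gamma$ it gives (ii), since $\varphi(n,\gamma)\ge\gamma^{1/3}/\sqrt n$.

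For (iii), take $\bar\alpha=\alpha$. If $K^2d_*\le1/2$, apply Lemma 3.3 with $\sigma=1/2$ and $\delta=\gamma$. Otherwise (6) gives $w^Td\ge(1-\alpha/\sqrt2)/(2K^2)$. Take $t=c_2K^{-4}/\sqrt n$ and $\eta=t^2$. For small $c_2=c_2(\tau,\gamma,\alpha)$, (10) shows that Lemma 3.2 applies with the choice of $\theta_3$ made by the algorithm. Then (9) gives
$$\|d'\|^2\le\alpha^2-\frac{(1-\alpha/\sqrt2)\,t}{4K^2\sqrt n}+CK^2t^2\le\alpha^2 ,$$
and $1-\nu\ge c_2/(4K^4n)$. □

**Corollary 3.5.** *If $\alpha<\alpha_\kappa$, Algorithm 1 stops after $O((1+\kappa)^{3/2}\sqrt nL)$ iterations. The constant depends only on $\tau$, $\gamma$ and $1-K^2\beta$, so it is uniform in $\kappa\ge0$ and $\alpha\in[1/2,1]$. If $\alpha<\sqrt2$, the algorithm stops after $O((1+\kappa)^2nL)$ iterations, with a constant depending on $\tau$, $\gamma$ and $\alpha$.*

## 4. Worst-Case Examples

We describe the examples in the variables $y=(x-s)/2$ and $z=(x+s)/2$. Then $w=z^2-y^2$ and $E=\Delta z^2-\Delta y^2$, and $(x,s)>0$ means $z>|y|$. Suppose that each $y_j$ is prescribed as an affine function of $z_1,\dots,z_{j-1}$. Since $s_j=x_j-2y_j$ and $z_j=x_j-y_j$, this defines an LCP with a unit lower triangular matrix. The second equation of (2) gives
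$$x'=x\Big(1+\frac{\Delta y}z\Big)+\frac a{2z},\qquad s'=s\Big(1-\frac{\Delta y}z\Big)+\frac a{2z},\qquad \Delta z=\frac{y\Delta y}z+\frac a{2z}. \tag{12}$$

We begin with one iteration.

**Theorem 4.1.** *Let $n\ge3$.*

*(i) If $\alpha<1$, then $\rho_c(n,\kappa,\alpha)\le C(\tau)\,\varphi(n,1-\alpha)$.*

*(ii) For every $\alpha$, $\rho(n,\kappa,\alpha)\le C(\tau)/\sqrt n$.*

*(iii) If $\alpha_\kappa\le\alpha<\sqrt2$, then $\rho(n,\kappa,\alpha)\le C(\tau,\kappa,\alpha)/n$.*

*(iv) If $\alpha\ge\sqrt2$, then $\rho(n,\kappa,\alpha)=0$.*

*Proof.* Take $m=n-2$ coordinates with $y_j=0$, called *drivers*, and let $\xi$ be the mean of their $z_j$. Add two coordinates $A$ and $B$. Given numbers $w_A,w_B\in(0,1]$, define $\xi_0>0$ by $m\xi_0^2+w_A+w_B=n/\tau$, so that $2\le\xi_0^2\le3/\tau$. For $0<G\le K$, prescribe
$$y_A=\sqrt m\,(\xi_0-\xi),\qquad y_B=G\,(z_A-\sqrt{w_A}).$$
For any direction with $\Delta s=M\Delta x$, the sum of $E_j$ over the drivers and $A$ is at least $\Delta z_A^2$. Also $E_B\ge-G^2\Delta z_A^2$. Since $K^2E_j^++E_j^-\ge\max\{K^2E_j,E_j\}$, condition (1) holds.

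Start at the point with $y=0$, with all drivers equal to $\xi_0$, and with products $w_A,w_B$ in the last two coordinates. Then $\tau\mu=1$. Put $g=(\xi_0^2-1)/(2\xi_0)\ge1/3$. By (12), $\Delta x_-\Delta s_-$ equals $g^2$ on the drivers, $-mg^2$ on $A$, and 0 on $B$. For the step (4) we get
$$p:=\Delta y_A=\sqrt m\Big(\theta_1g+\frac{\theta_3g^2}{2\xi_0}\Big),\qquad b:=\Delta z_A=\frac{\theta_2(1-w_A)+\theta_3mg^2}{2\sqrt{w_A}},$$
$$w_A'=(\sqrt{w_A}+b)^2-p^2,\qquad w_B'=\Big(\sqrt{w_B}+\frac{\theta_2(1-w_B)}{2\sqrt{w_B}}\Big)^2-G^2b^2 .$$
The sum of the driver products decreases by $2\xi_0\sqrt m\,p-p^2$. With $\nu=\mu'/\mu$, it follows that
$$(1-\nu)n/\tau\le2\xi_0\sqrt m\,p+(G^2-1)b^2. \tag{13}$$
It suffices to consider admissible steps with $\nu\le1$. In each case below, the starting point lies in $\mathcal N(\alpha)$.

(i) Take $G=1/2$, $w_A=\delta=1-\alpha$ and $w_B=1$. For $\theta_3=\theta_1^2$ we have $p\le C\theta_1\sqrt n$ and $n\theta_1^2\le Cb\sqrt\delta$. From $w_B'>0$ we get $b<2$, so $\theta_1\le C\delta^{1/4}n^{-1/2}$. From (13) we get $b^2\le Cn\theta_1$, so $\theta_1\le C(\delta/n)^{1/3}$. Finally, (13) gives $1-\nu\le C\theta_1$.

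(ii) Take $G=w_A=w_B=1$. Positivity gives $b<1$ and $p<2$, and (13) applies.

(iii) Take $G=K$ and $w_B=1-\beta$. Positivity of $w_B'$ gives $b\le C$, so $\theta_2=O(\sqrt{w_A})$. With $w_A=n^{-2}$ we obtain
$$w_A'=b^2-p^2+O(1/n),\qquad w_B'=1-\beta-K^2b^2+O(1/n).$$
By admissibility and the Cauchy–Schwarz inequality,
$$(\nu-w_A')+\beta(\nu-w_B')\le\sqrt{1+\beta^2}\,\alpha\nu=(1+\beta^2)\nu .$$
Substitution gives
$$p^2+(\beta K^2-1)b^2\le\beta(1-\beta)(1-\nu)+O(1/n).$$
Since $\beta K^2\ge1$, (13) yields $p^2\le C(p/\sqrt n+1/n)$. Hence $p\le C/\sqrt n$, and then $1-\nu\le C/n$.

(iv) Take $G=1$, $w_B=\omega^2$ and $w_A=\omega^2/16$. Then $\theta_2\le b\omega$. Positivity of $w_B'$ gives $b<\omega+b/2$, and positivity of $w_A'$ then gives $p<3\omega$. By (13), $1-\nu\le C\omega$. Let $\omega\to0$. □

For fixed $\kappa$ and $\tau$, Theorems 3.4(i) and 4.1(i) give $\rho_c=\Theta(\varphi(n,1-\alpha))$, uniformly in $n\ge3$ and $\alpha\in[1/2,1)$. In particular, the factor $1-\alpha$ in (5) can be replaced by $(1-\alpha)^{1/3}$, and no smaller exponent is possible.

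The next result shows that the algorithm of [6] has no iteration bound for $\alpha\ge1$, however its step lengths are chosen.

**Theorem 4.2.** *Consider the monotone LCP $s_1=x_1$, $s_2=2x_1+x_2-2$. The point $x=s=(1,\omega)$, with $\omega>0$ small, lies in $\mathcal N(\alpha)$ whenever $\alpha\ge1-\omega^2$. From this point, every sequence of admissible steps with $\theta_3=\theta_1^2$ and nonincreasing $\mu$ needs more than $\frac12\log_3\ln(1/\omega)$ steps to halve $\mu$.*

*Proof.* The matrix satisfies $x^TMx=(x_1+x_2)^2$, and at the start $d_1=0$ and $d_2\le1-\omega^2$.

In this proof $x,s,y,z,a$ denote second components. Then $x_1=1-y$ and $2\mu=1-2y+z^2$. Suppose that $y\ge0$ and that $z$ is small enough to ensure $w_2<\tau\mu<w_1$. Put $p=\theta_1(w_1-\tau\mu)/(2x_1)\le x_1/2$. By (12),
$$\Delta y=p+\frac{p^2}{2x_1}\in[p,\tfrac54p],\qquad a\ge xs\frac{p^2}{z^2},\qquad \frac a{2z}\ge\frac{sp^2}{2z^2},$$
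where the last inequality uses $x\ge z$. In particular, $y'\ge0$. Let $r=s/x\le1$. Again by (12),
$$17s'-rx'\ge s\Big(16-\frac{45}2\,\frac pz+8\frac{p^2}{z^2}\Big)>0 .$$
Thus $r'\ge r/17$.

Furthermore, $\Delta z\ge a/(2z)\ge rp^2/(2z)$. Since $\mu$ does not increase, $\Delta z^2\le2\Delta y\le5p/2$. Eliminating $p$ gives $\Delta z^3\le25z/(2r)$, and so $z'\le4(z/r)^{1/3}$.

By induction, after $k$ steps we have $r\ge17^{-k}$ and $z\le8^k\omega^{3^{-k}}$, provided that the earlier values of $z$ were small. For $k\le\frac12\log_3\ln(1/\omega)$, this bound is at most $\ln(1/\omega)\exp(-\sqrt{\ln(1/\omega)})$, which tends to 0 with $\omega$. Hence the induction continues over this range, and $2\mu\ge1-2z$ stays close to 1. □

For $\alpha<1$, the choice $\omega^2=1-\alpha$ gives a lower bound of order $\log\log\frac1{1-\alpha}$ as $\alpha\to1$.

We now show that Algorithm 1 can be slow for $\Omega(n)$ consecutive iterations. Fix $\kappa>0$ and $\alpha_\kappa<\alpha<\sqrt2$, and choose $G>1$ with $1/\beta<G^2<K^2$. Let $\lambda>0$ be a small constant, and let $n$ be large in terms of $\lambda$. Constants in $O(\cdot)$ may depend on $\kappa,\alpha,\tau,\gamma$, but not on $\lambda$ or $n$.

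Let $r$ be the largest integer with $2^{r+2}\le\lambda\sqrt n$, and put $l_j=2^{r-j+1}-1$. Take $m=n-r-2$ drivers with mean $\xi$, two coordinates $A,B$, and $r$ *folds* $F_1,\dots,F_r$, with
$$\begin{aligned}
&y_A=0, && y_B=G(z_A-n^{-2})+1-\xi,\\
&y_{F_1}=\sqrt m\,(1-\xi)-l_1,\quad && y_{F_{j+1}}=z_{F_j}-l_{j+1}-1 .
\end{aligned} \tag{14}$$
The pair $A,B$ will make the direction $(\Delta x_+,\Delta s_+)$ useless. The folds compose smoothed absolute values, and each doubles the number of oscillations. This device is borrowed from the iterated tent map (see [11]), and it resembles the winding central paths of [2, 4].

To verify (1), consider a direction with $\Delta s=M\Delta x$. Let $\Sigma\ge m\Delta\xi^2$ be the sum of $E_j$ over the drivers. The sum over the folds telescopes, so
$$\Sigma+\sum_jE_{F_j}=\Sigma-m\Delta\xi^2+\Delta z_{F_r}^2\ge0. \tag{15}$$
Also $E_A=\Delta z_A^2$ and $E_B\ge-(G\Delta z_A-\Delta\xi)^2\ge-K^2E_A-O(\Sigma/m)$. Thus $e^TE\ge-4\kappa(E_A+\Sigma)$ for large $n$, which implies (1).

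Start with all drivers equal to 1 and with $w_A=n^{-4}$, $w_B=(1-\beta)\tau$ and $w_{F_j}=\tau$. Then $\mu_0\le1$, so this point lies in $\mathcal N(\alpha)$. The drivers remain equal by symmetry. Call an iterate *early* if $1-\lambda\le\xi\le1$ and
$$w_A=n^{-4},\qquad w_B\le(1-\beta)\tau,\qquad w_{F_j}\le\tau. \tag{16}$$
At an early iterate, $\mu=1-O(\lambda)$ and Algorithm 1 sets $\theta_3=0$.

Suppose that a vector $w$ satisfies (16) and $\|(Te-w)^+\|^2\le(1+\beta^2)T^2$ for some $T=\tau(1-O(\lambda))$. The coordinates $A$ and $B$ contribute at least $(1-O(\lambda))T^2$ and $(\beta^2-O(\lambda))T^2$ to the left-hand side. Hence, for small $\lambda$,
$$w_B\ge0.9(1-\beta)\tau,\qquad w_{F_j}\ge0.9\tau . \tag{17}$$
In particular, (17) holds at every early iterate.

**Lemma 4.3.** *If Algorithm 1 moves from an early iterate to a point with $\xi'\ge1-\lambda$, then $\theta_2=0$ and the new iterate is early.*

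*Proof.* Put $p=\xi-\xi'$ and $b=\Delta z_A\ge0$. Then $p=\theta_1g$, where $g=(\xi^2-\tau\mu)/(2\xi)\in[1/5,1/2]$. Hence $\theta_1\le5\lambda$. By (12), $\theta_2=O(bn^{-2})$.

In coordinate $B$ we have $0\le a_B\le\theta_2$, $0\le y_B\le\lambda$ and $\Delta y_B=Gb+p$. By (12), (17) and $s_B'>0$, we get $b=O(1)$ and
$$w_B'=w_B-\chi(Gb+p)^2+O(\theta_2),\qquad \chi=w_B/z_B^2=1-O(\lambda^2).$$
Together with (15), this shows that $x^Ts$ decreases by $O(n(b+p))$. By Theorem 3.4(iii), it decreases by at least a positive constant. Hence $1=O(n(b+p))$.

Suppose that $b>0$, and put $D=b(b+p)=O(1)$. Then $bn^{-2}$ and $\theta_2$ are $O(D/n)$. We compare the chosen step with
$$\hat\theta=(\theta_1+20G^2D/n,\ 0,\ 0),$$
and mark the resulting quantities with a hat. We have $\hat\theta_1\le6\lambda$ and
$$\begin{aligned}
&\textstyle\sum_{\rm drivers}(w_j'-\hat w_j)\ge4G^2D, && w_A'-\hat w_A=b^2+O(D/n),\\
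&\textstyle\sum_j|w'_{F_j}-\hat w_{F_j}|=O(\lambda D),\quad && \hat w_B-w_B'=G^2b^2+2Gbp+O(\lambda D).
\end{aligned} \tag{18}$$
Only the estimate for the folds needs further explanation. Summing over drivers and folds, (3) and (15) give $\sum w_j(X_j^2+S_j^2)\le\sum a_j^2/w_j$ for every solution of (2). The right-hand side is at most $n$ for $(\Delta x_-,\Delta s_-)$, and it is $O(1)$ for $(\Delta x_+,\Delta s_+)$ by (17). Expanding the products and using the Cauchy–Schwarz inequality, we bound the sum over the folds in (18) by
$$O\big((\hat\theta_1-\theta_1)(r+n\hat\theta_1)+\theta_2\sqrt n\big)=O(\lambda D).$$

Since $G^2b^2+2Gbp\le2G^2D$, (18) gives $\hat\mu<\mu'$. Now let $T=\tau\mu'=\tau(1-O(\lambda))$ and $\Phi(w)=\|(Te-w)^+\|^2$. For the step $\hat\theta$, the coordinate $B$ and the folds satisfy
$$1\le\hat x_j/x_j+\hat s_j/s_j\le2. \tag{19}$$
Their products therefore do not increase, and $\hat w$ satisfies (16). In particular, $T-\hat w_B\ge(\beta-O(\lambda))T$. The driver products exceed $T$. By convexity of $\Phi$ and (18),
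$$\tfrac12\big(\Phi(w')-\Phi(\hat w)\big)\ge(\hat w-w')^T(Te-\hat w)^+\ge T\big[(\beta G^2-1)b^2+2\beta Gbp\big]-O(\lambda D)>0 .$$
The last inequality holds for small $\lambda$ because $\beta G^2>1$.

Thus $\Phi(\hat w)\le\alpha^2T^2$, and $\hat w$ satisfies (17). The two ratios in (19) have product at least $0.9$, so both exceed $1/2$. The drivers also keep more than half of their value, and $A$ is unchanged. Finally, $\tau\hat\mu<T$ gives $\|\hat d\|\le\sqrt{\Phi(\hat w)}/T\le\alpha$. So $\hat\theta$ is feasible for the step-size problem and gives a smaller gap, a contradiction.

Hence $b=0$, which means $\theta_2=0$. Then (19) holds for the chosen step, so the new iterate satisfies (16). □

**Theorem 4.4.** *Let $\alpha_\kappa<\alpha<\sqrt2$. There is $c=c(\kappa,\alpha,\tau,\gamma)>0$ such that, for every large $n$, Algorithm 1 needs at least $cn$ iterations to halve $\mu$ on the $P_*(\kappa)$-LCP (14), from the starting point above.*

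*Proof.* Run the algorithm until $\xi<1-\lambda$ for the first time. This happens by Theorem 3.4(iii), say at step $N+1$. By Lemma 4.3, the first $N$ steps have $\theta_2=0$ and end at early iterates, where $\mu>\mu_0/2$.

Join the iterates, including the last one, by line segments. On each segment, (3) and (17) give $X_j+S_j\le1/9$ for every fold. Hence the fold products stay below $(19/18)^2\tau<1$ on the whole path.

A *sweep* of $F_j$ is a part of the path on which $y_{F_j}$ passes from one end of $[-l_j,l_j]$ to the other. Since $\lambda\sqrt m\ge2l_1$, the fold $F_1$ makes a sweep. At both ends of a sweep of $F_j$ we have $z_{F_j}\ge l_j$, so $y_{F_{j+1}}\ge l_{j+1}$. Where $y_{F_j}=0$ we have $z_{F_j}\le1$, so $y_{F_{j+1}}\le-l_{j+1}$. Thus each sweep of $F_j$ contains two sweeps of $F_{j+1}$ with disjoint interiors. It follows that $y_{F_r}$ travels a distance of at least $2^r$ inside $[-1,1]$.

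Drop the index $F_r$, and put $\psi=(X-S)/2$ for each of the first $N$ steps. Since $-\theta_1\le X+S\le0$,
$$w'\le(1-\psi^2)w,\qquad |\Delta y|=\big|z\psi+\tfrac12y(X+S)\big|\le z\big(|\psi|+\tfrac12\theta_1\big).$$
The first inequality and (17) give $\sum\psi^2\le1$. Also $\sum\theta_1\le5\lambda$.

If a step meets $[-1,1]$, then $z\le|y|+1\le2+|\Delta y|$. The distance that it covers inside this interval is therefore at most $\min\{2,|\Delta y|\}\le4|\Delta y|/z$. Step $N+1$ covers at most 2. By the Cauchy–Schwarz inequality,
$$\lambda\sqrt n/8\le2^r\le4\sqrt N+10\lambda+2 .$$
This proves the theorem. □

**Theorem 4.5.** *Let $\alpha\ge\sqrt2$, and consider the monotone LCP*
$$s_1=x_1,\qquad s_2=x_2,\qquad s_3=x_1-x_2+x_3-3/4 .$$
*For every $N$ there is a starting point in $\mathcal N(\alpha)$ from which Algorithm 1 does not halve $\mu$ in $N$ iterations.*

*Proof.* The form $x^TMx=\|x\|^2+x_3(x_1-x_2)$ is positive definite. At most two components of $d$ are nonzero, and each is below 1, so $\mathcal N(\alpha)=\mathcal F^0$.

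Start at $x=(1,\omega,\omega)$. We claim that, for each fixed $k$, the $k$th iterate tends to $x=(3/4+\gamma^k/4,\,0,\,0)$ as $\omega\to0$. Its gap then tends to a limit above $9/16$, while the initial gap tends to 1.

Assume the claim for $k$. Then $s_3\to\gamma^k/4$ and $w_2,w_3\to0$, so $\theta_3=0$ for small $\omega$. Put $p=-\Delta x_1\ge0$ and $b=\Delta x_2\ge0$. The chosen step does not increase the gap, so $b=O(1)$. For any step with $b=O(1)$, (2) gives
$$\theta_2=\frac{2x_2b}{\tau\mu-w_2}\to0,\qquad 0\le\Delta x_3=\frac{\theta_2(\tau\mu-w_3)+x_3(p+b)}{x_3+s_3}\to0 .$$
The new gap is therefore $(x_1-p)^2+b^2+o(1)$. The condition $s_3'\ge\gamma s_3$ reads
$$p+b\le(1-\gamma)s_3+\Delta x_3 .$$
The choice $b=0$, $p=(1-\gamma)s_3$ is feasible, because $\theta_1=1$ would give $p\ge5x_1/12-o(1)>0.3$. Hence every minimizer has $b=o(1)$ and $p=(1-\gamma)s_3+o(1)$. This is the claim for $k+1$. □

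## 5. Conclusion

For the algorithm of Kheirfam and Chitsaz, the range $\alpha<1$ cannot be extended, and for fixed $\kappa$ its guaranteed decrease per iteration has exact order $\varphi(n,1-\alpha)$. With the two safeguards, an $O(\sqrt nL)$ bound holds for every radius $\alpha\in[1/2,\alpha_\kappa)$. Strictly between $\alpha_\kappa$ and $\sqrt2$, halving the gap takes $\Theta(n)$ iterations in the worst case. From $\sqrt2$ on, there is no bound.

Two questions remain open. At $\alpha=\alpha_\kappa$ with $\kappa>0$, we have determined the decrease per iteration but not the total number of iterations. For the original algorithm with exact step-size search, our bounds on the total number of iterations as $\alpha\to1$ do not match: the lower bound grows like $\log\log\frac1{1-\alpha}$ and the upper bound like $(1-\alpha)^{-1/3}$.
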